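# LAD: Sandboxes Match Evasion-Proof Detectors with a Margin Exactly When Circuits Are Non-Uniformly Learnable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A malware detector is *evasion-proof* if no functionality-preserving rewriting of any program changes its verdict. Can every efficient detector of this kind be replaced by a sandbox, which only runs the program? For Boolean circuits, an affirmative answer is the Black-Box Hypothesis of Barak et al. We propose Lock-Array Detection (LAD), a single evasion-proof detector that also resists the addition of behaviors. With it we prove an unconditional equivalence in the non-uniform model. Sandboxes can reproduce every efficient evasion-proof detector on the programs that it classifies with an inverse-polynomial margin *if and only if* circuits are learnable with membership queries under the uniform distribution. The same condition characterizes the existence of approximate obfuscation. Hence worst-case hardness of learning, with no cryptographic assumption, refutes the non-uniform Black-Box Hypothesis, even for monotone properties. Under a standard derandomization assumption, it also refutes the original uniform hypothesis. For programs that call a random oracle, we give an information-theoretic separation: a polynomial-time, monotone, evasion-proof detector whose verdict requires exponentially many executions.

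## 1 Introduction

Malware detectors built on static features can be evaded by rewriting a program without changing what it does [2], [3]. Li et al. [1] propose Principled Adversarial Malware Detection (PAD), which trains against a feature-space relaxation of such rewriting. Their goal is robustness in the problem space against manipulations of unlimited size. Their experiments leave mimicry, in which malware takes on the traits of benign software, as the main surviving attack. They conclude that features from dynamic analysis may be the key to robustness.

This raises a basic question. *Once a detector must withstand all functionality-preserving manipulations, does access to the code still help?* Such a detector computes a property of the program's behavior, so one might expect execution to be enough.

Barak et al. [4] formalized this expectation as a scaled-down Rice theorem, now called the Black-Box Hypothesis (BBH). They refuted its promise version assuming one-way functions, and left open the version for properties defined on all programs. Impagliazzo et al. [5] conjectured that BBH fails only if Circuit-SAT is easy.

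**Our Contributions.** We show that, for verdicts with a margin, the answer is governed by the complexity of learning.

- **An exact characterization.** In the non-uniform model, sandboxes reproduce all efficient evasion-proof detectors on programs with inverse-polynomial margin if and only if circuits are learnable (Theorem 1). Both statements are equivalent to the existence of approximate obfuscators, even inefficient ones.
- **One monotone detector decides the question.** A sandbox for the LAD detector yields a learner for all circuits. Thus non-uniform BBH is false if learning is hard in the worst case, even for detectors that resist added behaviors. Uniform BBH is false if, in addition, E requires exponential-size circuits (Corollary 1).
- **An information-theoretic separation.** Relative to a random oracle, a monotone evasion-proof detector runs in polynomial time, yet its verdict requires exponentially many executions regardless of computing power (Theorem 2). No relativizing argument can therefore prove the conjecture of [5], even for counterexamples of high query complexity.

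We do not refute BBH unconditionally in the plain model. The separating programs are artificial, so the results describe what detectors can do in principle.

**Paper outline.** Section 2 gives the background. Section 3 presents the framework, Section 4 instantiates it, and Section 5 proves the characterization. Section 6 treats programs with API calls. Section 7 discusses related work and Section 8 concludes. The longer proofs are in the appendix.

## 2 Background Knowledge

**Notations.**

- **Program.** A program $z$ is a one-output Boolean circuit with gates of fan-in two. Its size $|z|$ counts inputs and gates, and $[z]$ is the function it computes.
- **Distance.** For Boolean functions on the same cube, $\mathbb E f$ is the mean of $f$, and $\operatorname{dist}(f,f')$ is the fraction of inputs on which they differ.
- **Detector.** An evasion-proof detector $F$ assigns a label to every Boolean function, with 1 meaning malicious. It is *efficient* if $z\mapsto F([z])$ is in P/poly. It is *monotone* if $f\le f'$ pointwise implies $F(f)\le F(f')$.
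- **Margin.** $F$ has margin $\varepsilon$ at $f$ if $F(f')=F(f)$ whenever $\operatorname{dist}(f,f')\le\varepsilon$.
- **Sandbox.** A sandbox is a family of randomized oracle circuits $S_{n,s}$ of size $\operatorname{poly}(s)$. It is *correct* on an $n$-input program $z$ with $|z|\le s$ if $S_{n,s}^{[z]}$ outputs $F([z])$ with probability at least $2/3$.

### 2.1 The Black-Box Hypothesis

*Non-uniform BBH* says that every efficient detector has a sandbox that is correct on all programs. *Uniform BBH* [4], [5] is the same statement with both the detector and the sandbox given by bounded-error probabilistic polynomial-time algorithms.

### 2.2 Learning and Approximate Obfuscation

Circuits are *learnable* if there are randomized oracle circuits $L_{n,s}$ of size $\operatorname{poly}(s)$ with the following property. For every $n$-input program $z$ with $|z|\le s$, with probability at least $0.9$, $L_{n,s}^{[z]}$ outputs a circuit within distance $1/s$ of $[z]$. *Learning is hard* means only that no such family exists.

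An *approximate obfuscator* is a randomized map $\mathcal O$, not necessarily efficient, with two properties for $|z|\le s$:

1. $\mathcal O(z,s)$ has size $\operatorname{poly}(s)$, and with probability at least $0.9$ it is within distance $1/s$ of $[z]$.
2. For every polynomial-size circuit family $A$, there is a sandbox $S$ such that $\big|\Pr[A(\mathcal O(z,s))=1]-\Pr[S_{n,s}^{[z]}=1]\big|\le0.1$ for all such $z$.

### 2.3 Two Known Results

**Fact 1** (Carmosino et al. [6]). *Let $\gamma>0$. Suppose that for all large $\ell$, a circuit of size $2^{O(\ell)}$ accepts at least half of all truth tables of $\ell$-input functions and rejects every table of circuit size at most $2^{\gamma\ell}$. Then circuits are learnable.*

The reduction in [6] uses this test as an oracle, so it applies to non-uniform tests.

A *sample sequence* consists of multisets $X_j\subseteq\{0,1\}^{2^j}$ of size $2^{O(j)}$ such that every program of size at most $2^j$ has average over $X_j$ within $2^{-j}$ of its mean. A program with $n$ inputs reads the first $n$ coordinates. Sample sequences exist by Hoeffding's inequality and a union bound.

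**Assumption 1** (used only for uniform BBH). *Some language in $\mathrm E=\mathrm{DTIME}(2^{O(n)})$ requires circuits of size $2^{\Omega(n)}$ for all large $n$.*

**Fact 2** (Impagliazzo and Wigderson [7]). *Under Assumption 1, $\mathrm P=\mathrm{BPP}$, and there is a sample sequence with $X_j$ computable in time $2^{O(j)}$.*

## 3 The LAD Framework

### 3.1 Threat Model and Design Objective

**Threat model.** The attacker knows the detector and has unlimited computing power. It may replace any program by an equivalent one of any size. It may add behaviors by changing outputs from 0 to 1, which idealizes mimicry by addition. Within the margin, it may also change behavior arbitrarily.

**Design objective.** We want an efficient monotone detector, together with programs that it classifies with a margin, such that classifying these programs by execution is as hard as learning.

### 3.2 Design Rationale

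**Statistics that do not depend on the code.** Sampling estimates the mean of a program. However, a random estimate gives no consistent verdict near a threshold, a fixed sample can be fooled by a large program, and a sample chosen according to $|z|$ depends on the code. The following estimator avoids all three problems.

**Proposition 1.** *Fix a sample sequence and an integer $1/\varepsilon$. There is a real number $\operatorname{Est}_\varepsilon(f)$ for every Boolean function $f$ such that:*

1. *$|\operatorname{Est}_\varepsilon(f)-\mathbb Ef|\le\varepsilon$;*
2. *$\operatorname{Est}_\varepsilon$ is monotone in $f$;*
3. *given the sample sequence, $\operatorname{Est}_\varepsilon([z])$ is computable from $z$ in time $\operatorname{poly}(|z|,1/\varepsilon)$.*

*Proof.* Let $f$ have $n$ inputs, and let $k$ be least with $2^k\ge\max(n,4/\varepsilon)$. For $j\ge k$, let $\bar f_j$ be the average of $f$ over $X_j$, and put $\omega_j=4(2^{-k}-2^{-j})$. Define
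$$v_k=\bar f_k,\qquad v_j=\operatorname{median}\big(\bar f_j-\omega_j,\ v_{j-1},\ \bar f_j+\omega_j\big)\quad(j>k).$$
Thus $v_j$ is the point of $[\bar f_j-\omega_j,\bar f_j+\omega_j]$ nearest to $v_{j-1}$.

Suppose $f$ has a program of size at most $2^J$, where $J\ge k$. For $j\ge J$,
$$|\bar f_{j+1}-\bar f_j|\le\tfrac32\,2^{-j}\le\omega_{j+1}-\omega_j .$$
From index $J$ on, each interval contains the previous one, so $v_j=v_J$. Define $\operatorname{Est}_\varepsilon(f)=\lim_jv_j$.

The limit depends only on $f$, and any program for $f$ tells us when to stop. The error is at most $\omega_J+2^{-J}\le\varepsilon$. Every $v_j$ is monotone in $f$, because averages and medians are. ∎

**Data that survive corruption but need a key.** A *lock array* assigns to each binary index $\tau$ a key $k(\tau)\in\{0,1\}^{2\lambda}$ and a bit $m(\tau)$. Given a Boolean *pad* $P$, it defines the function
$$Z(\tau,d,r,e)=e\oplus P\big(\tau,\ r\oplus d\cdot k(\tau)\big)\oplus d\cdot m(\tau),\tag{1}$$
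where $d,e\in\{0,1\}$ and $r\in\{0,1\}^{2\lambda}$. The bit $e$ ensures that $\mathbb EZ=1/2$.

To *read* lock $\tau$ from a function $f$ with key $k$, choose $r,e$ uniformly and return
$$f(p_0)\oplus f(p_1),\qquad p_0=(\tau,0,r,e),\quad p_1=(\tau,1,r\oplus k,e).$$
With the right key, reading from $Z$ returns $m(\tau)$. If $\tau$ is also uniform, each $p_d$ is uniform on its half of the cube, so a small corruption spoils few reads.

## 4 Instantiating the LAD Framework

Let $\lambda$ be sufficiently large. A *seed* is a circuit with $\lambda^4$ inputs and size at most $\lambda^5$. Seeds are described by strings of length $\lambda^6$, with malformed strings denoting the zero function.

A Boolean function on $\lambda^4$ bits supplies several functions with $O(\lambda^3)$ input bits and at most $\lambda$ output bits, by placing a name, an argument and an output position in separate fields. If it is uniformly random, these are independent random functions.

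A *secret* is a string $w=(\beta,\alpha,b,R,K)$, where $\alpha,\beta\in\{0,1\}^\lambda$, $b$ is a bit, and $R,K$ are seeds. The bit $b$ will be the label.

### 4.1 The Inner Function

This part follows [4]. The seed $R$ supplies $R_0$ with one output bit and $R_1$ with $\lambda$ output bits. A ciphertext $(\nu,y)\in\{0,1\}^{\lambda+1}$ decrypts to $y\oplus R_0(\nu)$. Put
$$\operatorname{enc}_x(v)=\big(R_1(x),\ R_0(R_1(x))\oplus v\big).$$
The function $g$ has $a=\lambda(\lambda+1)+2$ input bits and $\lambda+1$ output bits. Its input $x$ encodes one of three instructions.

- $\mathsf{Load}(i)$ returns $\operatorname{enc}_x(\alpha_i)$.
- $\mathsf{Nand}(C,C')$ returns $\operatorname{enc}_x$ of the NAND of the two decryptions.
- $\mathsf{Test}(C_1,\dots,C_\lambda)$ returns $(\alpha,0)$ if the decryptions spell $\beta$, and zero otherwise.

All other inputs return zero.

Fix a polynomial-time constructible circuit for $(\alpha,\beta,R,x)\mapsto g(x)$, and hard-wire $\alpha,\beta,R$. Wires $1,\dots,a$ are inputs. Each later wire $j$ applies a function $\gamma_j$ to two earlier wires $j',j''$. The wiring depends only on $\lambda$, and the secret affects only the functions $\gamma_j$. By adding dummy gates, we make every input an ancestor of every output.

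### 4.2 The Lock Array

The array lets anyone evaluate $g$ in a *session* $t=(t_1,\dots,t_a)\in(\{0,1\}^\lambda)^a$.

The seed $K$ supplies functions $K_1,K_2$ with $\lambda$ output bits, labels $\kappa(t,j,c)\in\{0,1\}^\lambda$, and mask bits $\mu(t,j)$. For output wires we set $\mu(t,j)=0$. The *token* for value $v$ on wire $j$ is
$$\operatorname{tok}(t,j,v)=\big(c,\kappa(t,j,c)\big),\qquad c=v\oplus\mu(t,j).$$
We call $c$ its *color*.

For a bit $v$ and $\rho=(\rho',\rho'')\in\{0,1\}^{2\lambda}$, put
$$h(v,\rho)=\rho'\oplus K_2\big(v,\ \rho''\oplus K_1(v,\rho')\big).$$
If $\rho$ is uniform, then $\rho'$ and $\rho''\oplus K_1(v,\rho')$ are independent and uniform. Hence $h(v,\rho)$ is uniform **for every $K$ and $v$**.

An index $\tau=(\sigma,\pi)$ consists of a *slot* $\sigma$ and a *position* $\pi\in\{0,1\}^{(a+1)\lambda}$. The table lists the groups of slots. Each message uses one slot per bit, all with the same key. Unmentioned position bits are ignored.

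| Group | Position | Key | Message |
|---|---|---|---|
| $\mathsf{Commit}(i,v)$ | $\rho$ | $0$ | $h(v,\rho)$ |
| $\mathsf{Input}(i,v)$ | $\rho,\ t_{-i}$ | $0$ | $\operatorname{tok}(t,i,v)$, where $t_i=h(v,\rho)$ |
| $\mathsf{Gate}(j,c',c'')$ | $t$ | $\kappa(t,j',c'),\ \kappa(t,j'',c'')$ | $\operatorname{tok}\big(t,j,\gamma_j(c'\oplus\mu(t,j'),\,c''\oplus\mu(t,j''))\big)$ |
| $\mathsf{Vault}$ | none | $(\alpha,0^\lambda)$ | $w$ |

Here $i\le a$, $j>a$, and $t_{-i}$ omits the $i$-th block of $t$. We add slots with zero key and zero message until the number $M=\operatorname{poly}(\lambda)$ of slots is a power of two.

Let $Z_{w,P}$ be the function (1) for this array, with the pad supplied by a third seed $P$. The pad is not part of $w$. The arity $n_\lambda$ of $Z_{w,P}$ is strictly increasing for large $\lambda$. Put
$$\delta=\frac1{100M},\qquad\eta=\frac{\delta}{20}.$$
Fix a polynomial $s_\lambda\ge1/\eta$ that bounds the program size of every $Z_{w,P}$.

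Let $\operatorname{err}_w(f)$ be the probability that reading a uniform lock from $f$, with the right key, gives the wrong bit. It does not involve $P$, and
$$\operatorname{err}_w(f)\le2\operatorname{dist}(f,Z_{w,P}).\tag{2}$$

### 4.3 Recovering the Secret from Code

**Lemma 1.** *There is a randomized polynomial-time algorithm that, for every secret $w$ and every program $z$ with $\operatorname{err}_w([z])\le\delta$, outputs $w$ from $z$ with probability at least $0.97$. In particular, for any function $f$, at most one secret has $\operatorname{err}_w(f)\le\delta$.*

*Proof.* We first show how to evaluate $g$ at an arbitrary $x$. Ignored position bits are always chosen uniformly.

1. Choose independent uniform $\rho_1,\dots,\rho_a$. Read $\mathsf{Commit}(i,x_i)$ at $\rho_i$ to get $t_i$.
2. Read $\mathsf{Input}(i,x_i)$ at $(\rho_i,t_{-i})$ to get the input tokens.
3. Process the gates in order. The two incoming colors select the group, and the two incoming labels form the key.
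4. Return the colors of the output wires.

If all reads are right, the result is $g(x)$. In this ideal run, each of $\rho_i$, $(\rho_i,t_{-i})$ and $t$ is uniform, whatever $x$ is.

Assign the ideal position to every slot that the run might use, including all four groups of each gate. Give each such slot its own uniform $(r,e)$. The actual run leaves the ideal run only if one of these reads, made with the right key, is wrong. A union bound over slots bounds this probability by $M\operatorname{err}_w([z])\le0.01$. Taking the majority of independent runs makes the error exponentially small.

Next, fix uniform positions and coins for the first $\lambda$ vault slots, which hold $\beta$. Let $E(y)$ be the circuit that uses $z$ to read these slots with key $(y,0^\lambda)$. It has size $\operatorname{poly}(|z|)$, and $E(\alpha)=\beta$ with probability at least $0.99$.

Write $E$ with NAND gates only, deriving constants from an input. Use $\mathsf{Load}$ and $\mathsf{Nand}$ to evaluate $E$ on an encryption of $\alpha$, and apply $\mathsf{Test}$ to get $\alpha$. With enough repetitions, all these evaluations of $g$ are right with probability at least $0.99$. Finally, read the vault with fresh coins, which fails with probability at most $0.01$.

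For uniqueness, take any program for $f$. Two different outputs cannot both have probability $0.97$. ∎

### 4.4 The Detector

For a read of lock $\tau$ with its right key under $w$, define
$$\chi_w=\mathbf 1\big[f(p_0)\oplus f(p_1)=m(\tau)\big]+f(p_0)+f(p_1).$$
Raising $f(p_0)$ or $f(p_1)$ from 0 to 1 adds 1 and changes the indicator by at most 1. So $\chi_w$ is monotone in $f$. Its mean over $(\tau,r,e)$ is
$$\mathbb E\chi_w=1-\operatorname{err}_w(f)+2\,\mathbb Ef.\tag{3}$$

Let $D(f)=\operatorname{Est}_\eta(f)$. Let $V_w(f)$ be four times $\operatorname{Est}_{\eta/4}$ of the Boolean function $(\tau,r,e,i)\mapsto\mathbf 1[\chi_w>i]$, where $i\in\{0,1,2,3\}$. Then $V_w$ is monotone and within $\eta$ of (3).

For $f$ of arity $n_\lambda$, the **LAD detector** sets $F^*(f)=1$ exactly when
$$D(f)\ge\tfrac12+3\eta,\quad\text{or}\quad V_w(f)\ge2-6\eta\ \text{ for some secret $w$ with $b=1$}.\tag{4}$$
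On all other arities, $F^*=0$.

## 5 Theoretical Analysis

We first establish the robustness and efficiency of $F^*$. This needs no assumption.

**Proposition 2.** *$F^*$ is monotone and efficient. For all $w$ and $P$, it gives $Z_{w,P}$ the label $b$ with margin $\eta$. Under Assumption 1, with the sample sequence of Fact 2, the map $z\mapsto F^*([z])$ is in P.*

*Proof.* Condition (4) is a disjunction of monotone conditions, so $F^*$ is monotone.

Suppose $D(f)<\frac12+3\eta$ and $V_w(f)\ge2-6\eta$. By (3),
$$\operatorname{err}_w(f)\le1+2\big(\tfrac12+4\eta\big)-(2-7\eta)=15\eta\le\delta.\tag{5}$$

To evaluate $F^*([z])$, compute $D([z])$ and accept if the first condition in (4) holds. Otherwise run Lemma 1, and check the second condition for the secret it returns. This algorithm never accepts wrongly. By (5), it finds a qualifying secret with probability at least $0.97$ whenever one exists.

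It needs only polynomially much of the sample sequence as advice. Amplifying and fixing its coins places the detector in P/poly. Under Assumption 1 no advice is needed, and $\mathrm{BPP}=\mathrm P$.

Now let $\operatorname{dist}(f,Z_{w,P})\le\eta$. Then $D(f)\le\frac12+2\eta$, so the first condition in (4) fails. By (2) and (3), $\operatorname{err}_w(f)\le2\eta$ and $V_w(f)\ge2-5\eta$. By (5) and the uniqueness in Lemma 1, no other secret reaches $2-6\eta$. Hence $F^*(f)=b$. ∎

We next bound what execution reveals. Lemmas 2–5 are proved in the appendix. The first three are information-theoretic, and each replaces one seed by a random function. Their simulators do not know $w$ and run in time polynomial in $\lambda$ and the number $q$ of queries.

Let $I_w(\tau,k)$ return $m(\tau)$ if $k=k(\tau)$, and $\bot$ otherwise. Let $I'_w$ be the same oracle, except that it answers $\bot$ on every vault slot. Note that $I'_w$ does not depend on $b$ and uses $K$ only as an oracle.

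**Lemma 2.** *If $P$ is a uniformly random function, then $q$ queries to $Z_{w,P}$ can be simulated exactly with at most $q^2$ queries to $I_w$.*

**Lemma 3.** *If $K$ is a uniformly random function, then $q$ queries to $I'_w$ can be simulated, within statistical distance $4q^22^{-\lambda}$, with at most $q$ queries to $g$.*

**Lemma 4.** *Let $R$ be a uniformly random function and let $\alpha,\beta$ be uniform. An algorithm that makes $q$ queries to $g$ and outputs $q$ guesses finds $\alpha$ with probability at most $5q^22^{-\lambda}$.*

The next lemma is the only place where hardness is used. It selects a seed *after* the test is fixed, so we never need to sample hard seeds efficiently.

**Lemma 5.** *Suppose learning is hard. For every integer $c\ge1$, infinitely many $\lambda$ have the following property. For every randomized oracle circuit $T$ of size at most $\lambda^c$, there is a seed $Q$ with*
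$$\Pr[T^Q=1]\le\Pr[T^U=1]+\tfrac1{50},$$
*where $U$ is a uniformly random Boolean function on $\lambda^4$ bits.*

**Theorem 1.** *The following statements are equivalent.*

- *(a) Circuits are learnable.*
- *(b) An approximate obfuscator exists.*
- *(c) Every efficient detector has a sandbox such that $S_{n,s}$ is correct on all $n$-input programs of size at most $s$ at which the detector has margin $1/s$.*
- *(d) The monotone detector $F^*$ has such a sandbox.*

*Proof.* **(a) ⇒ (b).** Let $\mathcal O(z,s)$ be the learner's output. The sandbox for $A$ runs the learner and then $A$.

**(b) ⇒ (c).** Let $A$ compute the detector. If the margin at $[z]$ is $1/s$, then $A(\mathcal O(z,s))$ is the right label with probability at least $0.9$. The sandbox for $A$ is right with probability at least $0.8$.

**(c) ⇒ (d).** This follows from Proposition 2.

**(d) ⇒ (a).** Write $S=S_{n_\lambda,s_\lambda}$. By Proposition 2,
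$$\Pr\big[S^{Z_{w,P}}=b\big]\ge\tfrac23\qquad\text{for every secret $w$ and seed $P$.}\tag{6}$$

Let $B$ run $S$ through the simulator of Lemma 2, with $I'_w$ in place of $I_w$. Say that $B$ *wins* if it ever tries the key $(\alpha,0^\lambda)$ on a vault slot. Let $B'$ run $B$ through the simulator of Lemma 3, so that $B'$ needs only an oracle for $g$.

Define three tests. Each samples $\alpha,\beta,b$ uniformly.

- $T_1$ has oracle $R$. It runs $B'$ and accepts if $B'$ wins.
- $T_2$ has a seed $R$ hard-wired and has oracle $K$. It runs $B$ and accepts if $B$ wins.
- $T_3$ has seeds $R,K$ hard-wired and has oracle $P$. It accepts if $S^{Z_{w,P}}=b$.

All three have size at most $\lambda^c$, for a constant $c$ independent of the hard-wired seeds. Suppose learning is hard, and take a large $\lambda$ given by Lemma 5. We choose the seeds in order.

By Lemma 4, $T_1$ accepts a random function with probability $o(1)$. Choose a seed $R$ that it accepts with probability at most $\frac1{50}+o(1)$.

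For this $R$, Lemma 3 shows that $T_2$ accepts a random function with probability at most $\frac1{50}+o(1)$. Choose a seed $K$ for which $B$ wins with probability at most $\frac2{50}+o(1)$.

For these $R$ and $K$, the simulations with $I_w$ and $I'_w$ agree unless $B$ wins, and the second is independent of $b$. By Lemma 2, $T_3$ accepts a random function with probability at most $\frac12+\frac2{50}+o(1)$. Hence some seed $P$ satisfies
$$\Pr_{\alpha,\beta,b}\big[S^{Z_{w,P}}=b\big]\le\tfrac12+\tfrac3{50}+o(1)<\tfrac23 .$$
This contradicts (6). ∎

**Corollary 1.**

1. *If learning is hard, non-uniform BBH fails for a monotone detector.*
2. *If learning is hard and Assumption 1 holds, uniform BBH fails for a monotone detector in P.*
3. *Non-uniform BBH implies both that circuits are learnable and that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.*

*Proof.* Parts 1 and 2, and the first half of part 3, follow from Theorem 1 and Proposition 2. The rest is the standard observation [4], [5]. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, then "$f$ is not identically zero" is an efficient detector. Distinguishing the zero function from all point functions takes at least $2^n/3$ queries. ∎

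By part 3, any proof that learning is hard whenever $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ would refute non-uniform BBH outright.

## 6 Programs with API Calls

With a margin, a separation can only be computational. A program of size $s$ that agrees with $z$ on $O(s^2\log s)$ random inputs is, with high probability, within distance $1/s$ of it. Polynomially many executions therefore determine the label.

Without a margin, the gap can be information-theoretic. We model an API as an oracle $O:\{0,1\}^*\to\{0,1\}$. Programs may contain $O$-gates, and a gate of fan-in $d$ adds $d$ to the size. An execution reveals the program's output but not its internal calls.

**Theorem 2.** *With probability 1 over a uniformly random $O$, there is a monotone detector $F$ with the following properties.*

1. *$F([z])$ is computable from any program $z$ in deterministic polynomial time with oracle $O$.*
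2. *For all large $n$, any randomized algorithm that is correct with probability $2/3$ on all $5n$-input programs of size $O(n^2)$ needs at least $2^n/3$ executions. This holds even if it knows all of $O$ and has unlimited time.*

The proof is in the appendix. A random oracle supplies functions that are one-way against oracle circuits of size $2^{\Omega(n)}$ [8], so Circuit-SAT is exponentially hard relative to $O$. Thus no relativizing argument derives a subexponential SAT algorithm from every counterexample to BBH of high query complexity.

## 7 Related Work

We group earlier studies into robust malware detection and the theory of semantic properties.

**Robust malware detection.** Moser et al. [2] show how obfuscation limits static analysis, and Pierazzi et al. [3] formalize attacks in the problem space. Monotone classifiers [9] resist feature addition. PAD [1] gives convergence guarantees for adversarial training under smoothness and convexity conditions. These defenses fix a feature extractor, whereas our statements range over all efficient detectors.

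**Semantic properties, obfuscation and learning.** Impagliazzo et al. [5] show that a counterexample to BBH with high sensitivity at a function of subexponential circuit size yields subexponential circuits for Circuit-SAT. They also show that a symmetric counterexample places Circuit-SAT in P/poly. Chapman and Williams [10] relate versions of BBH for other circuit classes to lower bounds. Corollary 1 shows that if learning and Circuit-SAT are both hard, the non-uniform implication from a counterexample to a SAT algorithm fails already for monotone properties.

The closest constructions are the unobfuscatable functions of Barak et al. [4] and their robust version by Bitansky and Paneth [11]. The latter rule out approximate obfuscation assuming trapdoor permutations. They also do so from one-way functions when the obfuscated program may abstain but not err. They tolerate much more error than we do. Theorem 1 treats inverse-polynomial error and identifies the necessary and sufficient assumption.

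One-way functions secure against polynomial-size circuits imply that learning is hard [12], [13]. No converse is known, and Xiao [14] gives oracle evidence against one for PAC learning. Lemma 5 is a form of the known connection between natural proofs, learning and pseudorandomness [6], [15], [16].

Several components adapt earlier ideas:

- The inner function and its use on the program's own code come from [4].
- The tokens follow Yao's garbled circuits, with the color bits of Beaver et al. [17].
- The function $h$ is half of a two-round Feistel network [18], and the locks are instances of the hidden-shift problem.
- Bitansky and Vaikuntanathan [19] use secure computation to correct approximate programs.
- The density term in $\chi_w$ is in the spirit of Berkowitz's slice functions [20].

## 8 Conclusion

In the non-uniform model, on programs classified with an inverse-polynomial margin, code access helps an evasion-proof detector exactly when circuits are hard to learn. One monotone detector witnesses the gap. Relative to a random oracle, a gap without a margin persists against unlimited computation.

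Three questions remain open. Can BBH be refuted unconditionally? Can Assumption 1 be removed from the uniform result? Does Theorem 2 have a plain-model analogue when Circuit-SAT is hard?

## References

[1] D. Li, S. Cui, Y. Li, J. Xu, F. Xiao, and S. Xu, "PAD: Towards principled adversarial malware detection against evasion attacks," arXiv:2302.11328, 2023.

[2] A. Moser, C. Kruegel, and E. Kirda, "Limits of static analysis for malware detection," *ACSAC*, 2007.

[3] F. Pierazzi, F. Pendlebury, J. Cortellazzi, and L. Cavallaro, "Intriguing properties of adversarial ML attacks in the problem space," *IEEE S&P*, 2020.

[4] B. Barak, O. Goldreich, R. Impagliazzo, S. Rudich, A. Sahai, S. Vadhan, and K. Yang, "On the (im)possibility of obfuscating programs," *J. ACM*, vol. 59, no. 2, 2012.

[5] R. Impagliazzo, V. Kabanets, A. Kolokolova, P. McKenzie, and S. Romani, "Does looking inside a circuit help?" *MFCS*, 2017.

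[6] M. Carmosino, R. Impagliazzo, V. Kabanets, and A. Kolokolova, "Learning algorithms from natural proofs," *CCC*, 2016.

[7] R. Impagliazzo and A. Wigderson, "P = BPP if E requires exponential circuits," *STOC*, 1997.

[8] Y. Dodis, S. Guo, and J. Katz, "Fixing cracks in the concrete: Random oracles with auxiliary input, revisited," *EUROCRYPT*, 2017.

[9] I. Incer, M. Theodorides, S. Afroz, and D. Wagner, "Adversarially robust malware detection using monotonic classification," *IWSPA*, 2018.

[10] B. Chapman and R. Williams, "Black-box hypotheses and lower bounds," *MFCS*, 2021.

[11] N. Bitansky and O. Paneth, "On the impossibility of approximate obfuscation and applications to resettable cryptography," *STOC*, 2013.

[12] O. Goldreich, S. Goldwasser, and S. Micali, "How to construct random functions," *J. ACM*, 1986.

[13] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby, "A pseudorandom generator from any one-way function," *SIAM J. Comput.*, 1999.

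[14] D. Xiao, "On basing ZK ≠ BPP on the hardness of PAC learning," *CCC*, 2009.

[15] A. Razborov and S. Rudich, "Natural proofs," *J. Comput. Syst. Sci.*, 1997.

[16] I. Oliveira and R. Santhanam, "Conspiracies between learning algorithms, circuit lower bounds, and pseudorandomness," *CCC*, 2017.

[17] D. Beaver, S. Micali, and P. Rogaway, "The round complexity of secure protocols," *STOC*, 1990.

[18] M. Luby and C. Rackoff, "How to construct pseudorandom permutations from pseudorandom functions," *SIAM J. Comput.*, 1988.

[19] N. Bitansky and V. Vaikuntanathan, "Indistinguishability obfuscation: From approximate to exact," *TCC*, 2016.

[20] S. Berkowitz, "On some relationships between monotone and non-monotone circuit complexity," technical report, University of Toronto, 1982.

## Appendix A: Theorem Proofs

### A.1 Lemma 2

The bit $e$ only flips the answer, so assume $e=0$. Repeated queries get their earlier answers.

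On a new query $(\tau,d,r)$, the simulator asks $I_w(\tau,r\oplus r')$ for each earlier query $(\tau,1-d,r')$. If one of these returns a bit, the simulator answers with that earlier answer XOR this bit. Otherwise it answers with a fresh uniform bit.

Two distinct queries use the same value of $P$ exactly when they have the same $\tau$, opposite $d$, and $r\oplus r'=k(\tau)$. The simulation is therefore exact. ∎

### A.2 Lemma 3

We may return a whole message whenever one of its bits is requested with the right key. We change the experiment in three steps.

*Step 1: replace $h$ by a uniformly random function.* As long as distinct arguments of $h$ give distinct arguments of $K_2$, the values of $h$ are uniform and independent of $K_1$. Two distinct arguments with different $v$, or with the same $(v,\rho')$, never give the same argument of $K_2$. Any other pair does so with probability $2^{-\lambda}$ over $K_1$. This step costs at most $q^22^{-\lambda}$.

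*Step 2: stop if two distinct evaluated arguments collide under $h$.* This costs at most $q^22^{-\lambda}$.

*Step 3: reject tokens that were not issued.* Call a token *issued* for $(t,j)$ once it has been returned as a token of that session and wire. Answer a gate query with $\bot$ unless both tokens it presents have been issued for the respective predecessors. In the new experiment, labels that have not been returned are independent of the view. An answer changes only if the query guesses such a label. This costs at most $2q\,2^{-\lambda}$.

In the final experiment, each input wire $i$ of a session $t$ is issued a token for at most one value $x_i(t)$. Two values would give $h(0,\rho)=t_i=h(1,\tilde\rho)$, a collision.

By induction along the circuit, each pair $(t,j)$ has at most one issued token. It is issued only after tokens for all input ancestors of $j$, and it carries the value of wire $j$ determined by their bits $x_i(t)$.

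When this token is first issued, its label is fresh and uniform. If $j$ is not an output, its color is also fresh and uniform, because $\mu(t,j)$ has not yet affected any answer. If $j$ is an output, all of $x(t)$ is defined, and the color is the corresponding bit of $g(x(t))$.

A simulator can thus reproduce the final experiment by sampling $h$ lazily, recording issued tokens, and querying $g$ for output colors. The three steps cost at most $4q^22^{-\lambda}$ in total. ∎

### A.3 Lemma 4

First make every $\mathsf{Test}$ return zero. In this experiment, $\beta$ is independent of $\alpha$, $R$ and all queries. The probability that some tested tuple decrypts to $\beta$ is at most $q2^{-\lambda}$, which bounds the cost of the change.

Now sample $R_0$ and $R_1$ lazily. For a new $\mathsf{Load}$ or $\mathsf{Nand}$ query $x$, the nonce $R_1(x)$ is uniform. At that moment $R_0$ has been evaluated at no more than $3q$ points, including those needed to decrypt the current query. Unless the nonce is one of them, its pad is fresh and hides the plaintext.

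The view is therefore within distance $3q^22^{-\lambda}$ of one in which these answers are independent uniform strings. That view is independent of $\alpha$, so $q$ guesses succeed with probability at most $q2^{-\lambda}$. The total is at most $5q^22^{-\lambda}$. ∎

### A.4 Lemma 5

Suppose the conclusion fails for some $c$. Then for every large $\lambda$ there is a test $T$ of size at most $\lambda^c$ such that
$$\Pr[T^Q=1]>p+\tfrac1{50}\quad\text{for all seeds }Q,\qquad\text{where }p=\Pr[T^U=1].$$

Given a large $\ell$, put $\lambda=\lfloor2^{\ell/(3c)}\rfloor$ and $\ell'=\ell-20$. For $u:\{0,1\}^{\ell'}\to\{0,1\}$, let
$$\theta(u)=\Pr[T^{u\circ A}=1],$$
where $A$ is a uniformly random $\mathbb F_2$-linear map from $\lambda^4$ bits to $\ell'$ bits.

If $u$ has circuit size at most $\lambda$, then $u\circ A$ has size at most $\lambda+(\ell+1)\lambda^4\le\lambda^5$. Hence $\theta(u)>p+\frac1{50}$.

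If $u$ is uniform, then $u\circ A$ answers like a random function until two distinct queries collide under $A$. Hence
$$\mathbb E\,\theta(u)\le p+\lambda^{2c}2^{-\ell'}\le p+\tfrac1{200}.$$

For a function on $\ell$ bits, let $\bar\theta$ be the average of $\theta$ over the $2^{20}$ restrictions of its first 20 inputs. Every function of circuit size at most $\lambda$ has $\bar\theta>p+\frac1{50}$. For a uniform function the restrictions are independent, and Chebyshev's inequality gives
$$\Pr\big[\bar\theta>p+\tfrac1{100}\big]\le10^4/2^{20}<\tfrac12 .$$

From a truth table, $O(2^\ell)$ runs of $T$ estimate $\bar\theta$ within $\frac1{400}$, with failure probability below $2^{-2^\ell}$. Fix coins that work for all tables, and accept when the estimate is at most $p+\frac3{200}$.

This circuit has size $2^{O(\ell)}$ and satisfies the hypothesis of Fact 1 with $\gamma=1/(3c)$. So circuits are learnable, a contradiction. ∎

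### A.5 Theorem 2

**Samples.** For large $j$, read $2^{4j}$ points of $\{0,1\}^{2^j}$ from the values of $O$ on strings of length $2^{j+1}$ that start with 1. Call this multiset $X_j$.

Programs of size at most $2^j$ cannot query these strings, so their functions are independent of $X_j$. There are $2^{O(j2^j)}$ such programs. For each, the average over $X_j$ misses the mean by more than $2^{-j}$ with probability at most $2\exp(-2\cdot2^{2j})$.

By the Borel–Cantelli lemma, almost surely all but finitely many $X_j$ are accurate for all these programs. Replace the exceptions by full cubes. Proposition 1 now holds for programs with $O$-gates. Write $\operatorname{Est}=\operatorname{Est}_{1/20}$.

**The detector.** For $n\ge4$ and $x,y\in\{0,1\}^n$, read $H(y,x)\in\{0,1\}^{4n}$ from the strings $(0,y,x,i)$, with the bit index $i$ written in $n$ bits. For a function $f(x,u)$ on $5n$ bits, set $F(f)=1$ exactly when
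$$\operatorname{Est}(f)\ge\tfrac14,\quad\text{or}\quad\operatorname{Est}\big(x\mapsto f(x,H(y,x))\big)\ge\tfrac34\ \text{ for some }y.\tag{7}$$
On other arities, $F=0$. This detector is monotone.

**The lower bound.** The zero function has label 0. Each program $z_y(x,u)=\mathbf 1[u=H(y,x)]$ has size $O(n^2)$ and label 1.

The supports of the $2^n$ programs $z_y$ are pairwise disjoint except with probability $2^{3n}2^{-4n}$. So almost surely they are disjoint for all large $n$.

An algorithm that executes the zero function $q$ times meets the support of a uniformly chosen $z_y$ with probability at most $q/2^n$. Its acceptance probability must change by at least $1/3$, so $q\ge2^n/3$.

**Small programs expose $y$.** Let $\Gamma_y(x,u)$ indicate that the run of $z$ on $(x,u)$ queries a bit of $H(y,x)$. Define
$$\Delta(z,y)=\mathbb E_{x,u}\big[z(x,H(y,x))-z(x,u)-\Gamma_y(x,u)\big].$$
We claim that almost surely, for all large $n$, we have $\Delta(z,y)\le0.2$ for all $y$ and all $5n$-input programs of size $s\le2^{n/4}$.

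Fix $z$ and $y$. Draw $N=s^2$ independent uniform pairs $(x_i,u_i)$, and let $Y_i\in[-2,1]$ be the quantity in brackets at $(x_i,u_i)$. Reveal $O$ lazily while computing $Y_1,Y_2,\dots$ in order.

Each step touches at most $2s+1$ of the strings $H(y,\cdot)$. Given the past, $H(y,x_i)$ has already been touched with probability at most $3s^32^{-n}\le3\cdot2^{-n/4}$.

Suppose it is untouched. Let $z'(x,u)$ run $z$, but stop with output 1 at the first query to $H(y,x)$. Then $z\le z'\le z+\Gamma_y$, so
$$Y_i\le z'(x_i,H(y,x_i))-z'(x_i,u_i).$$
The function $z'(x_i,\cdot)$ does not depend on $H(y,x_i)$, which is uniform. The right side therefore has conditional mean zero.

For large $n$, each $Y_i$ thus has mean at most $0.05$ given the past. Azuma's inequality gives
$$\Pr\Big[\tfrac1N\textstyle\sum_iY_i\ge0.1\Big]\le e^{-\Omega(s^2)}.$$
On the other hand, given $O$, the $Y_i$ are independent with mean $\Delta(z,y)$. If $\Delta(z,y)>0.2$ and $n$ is large, their average is at least $0.1$ with probability at least $1/2$. Hence
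$$\Pr_O[\Delta(z,y)>0.2]\le2e^{-\Omega(s^2)}.$$
Sum this bound over the $2^n$ values of $y$, the $2^{O(s\log s)}$ programs of size $s$, and all $s\ge5n$. The result is summable in $n$, which proves the claim.

**The algorithm.** Given $z$, first test whether $\operatorname{Est}([z])\ge1/4$, and accept if so.

If $|z|>2^{n/4}$, or if $n$ is one of the finitely many exceptions to the claim, test the second condition in (7) for every $y$. This takes time $\operatorname{poly}(|z|)$.

Otherwise, suppose some $y$ satisfies that condition. Then $\mathbb E_x\,z(x,H(y,x))\ge0.7$ and $\mathbb E[z]\le0.3$. By the claim, $\mathbb E\,\Gamma_y\ge0.2$.

Each $\Gamma_y$ has a program of size $\operatorname{poly}(|z|)$. Choose $j\ge3$ with $2^j=\operatorname{poly}(|z|)$ at least this size. Then some point of $X_j$ makes $z$ issue a query that contains $y$.

Run $z$ on all points of $X_j$, collect every $y$ appearing in its queries to $H$, and test the second condition in (7) for each. This decides $F([z])$ in deterministic polynomial time. ∎
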